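# Two-Hop Status Updating under Double Threshold Relaying: A Short and Exact Age Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Wang, Chen, Li and Vucetic derived the stationary distribution, the average age of information (AoI) and the forwarding rate of the double threshold relaying (DTR) policy for a half-duplex relay with two independent erasure links. Their proof solves a two-dimensional Markov chain, and it is approximate in one of the two threshold regimes. This paper gives a short proof that is exact for all success probabilities $p,q\in(0,1]$ and all integer thresholds $\delta_1\ge1$, $\delta_2\ge2$. We cut time whenever the relay obtains a packet that it will try to forward. Each resulting round is a bounded delay followed by a geometric wait, and the average AoI follows from two moments of that delay. We recover the earlier exact formulas, and show that the earlier approximate AoI is a lower bound with relative error at most $(1-q)^{\delta_2-1}$. A separate short argument proves the switching structure of the policies given by the optimality equation of the Lagrangian problem.

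**Index Terms:** Age of information, relay, threshold policy, renewal argument, Markov decision process.

## I. Introduction

A monitoring system is useful only while the receiver's information is recent. The age of information measures this by the time since the receiver's newest update was generated [2]. When updates pass through a half-duplex relay, the relay must choose in every slot between fetching a fresher packet and forwarding the one it holds. A limit on its transmissions makes this choice a constrained scheduling problem.

### A. Background

Gu *et al.* [1] formulated this problem as a constrained Markov decision process. They obtained an optimal mixture of two deterministic policies from a general theorem of Sennott, and stated that both policies have a switching structure [1, Ths. 1, 2]. This led them to the DTR policy. Its performance analysis [1, Ths. 3–5], which culminates in the average AoI formula, is their main technical result.

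Several related models have exact analyses. The authors of [3] treated truncated retransmission over a single hop. References [4] and [5] studied single-hop policies with two thresholds, where a fresh packet is available at once and without error. For two hops, Feng *et al.* [6] used the intervals between deliveries to analyze the schemes with no retransmission and with unlimited retransmission. These correspond to $(\delta_1,\delta_2)=(1,2)$ and $(\infty,2)$. For general thresholds in the two-hop model, we know of no proof other than that in [1].

### B. Motivation and Contributions

The analysis in [1] uses six lemmas to solve the balance equations and three more to sum the age against the solution. It treats the two threshold regimes separately, evaluates a series by computer algebra, and drops a term when $\delta_1\ge\delta_2$. *Can the average AoI be found without solving the chain, and how large is the effect of the dropped term?* Our contributions are as follows.

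- We prove the main result of [1] from one description of the sample path. No balance recursion is solved, and the average AoI does not require the explicit stationary distribution. The two regimes differ only in the evaluation of two finite sums.
- Our formulas are exact in both regimes. We also derive the approximations of [1] and bound their errors.
- As a complement, we prove both monotonicity statements of [1, Th. 2] for the policies given by the optimality equation. The main proof does not use this part. We do not revisit [1, Th. 1].

The underlying tools are classical. Summing the age over cycles goes back to [2] and is used in [3], [6]. Counting visits per cycle is the textbook construction of a stationary distribution. What we add is the choice of cycle, which makes the length of a cycle independent of its initial state. In the complement, concavity of the value function has a single-hop counterpart in [4, Lemma 5], and one step follows the "monotone case" argument of optimal stopping [7].

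### C. Organization

Section II gives the model and Section III states the results. Section IV contains the main proof. Section V treats the approximations and Section VI the switching structure. Sections VII and VIII give numerical values and conclusions. Two routine lemmas are proved in the appendices.

***Notation:*** We write $\bar p=1-p$, $\bar q=1-q$ and $y^+=\max(y,0)$. Geometric variables take values in $\{1,2,\dots\}$. Empty sums are zero, and $0^0=1$.

## II. System Model and Problem Formulation

### A. System Description

The model is that of [1]. In each slot the relay either listens for a fresh packet from the source ($w=0$) or forwards its stored packet ($w=1$). These transmissions succeed independently, with probabilities $p\in(0,1]$ and $q\in(0,1]$ respectively. We call the two kinds of success a *reception* and a *delivery*.

The state is $(k,d)$, where $k$ is the age at the relay, $k+d$ is the age at the destination, and $d$ is the *age gain*. The state space $\mathcal V$ consists of the pairs with $k\ge2$, $d=0$ and those with $k\ge1$, $d\ge2$. The transitions are

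$$
(k,d)\to\begin{cases}(1,k+d)&\text{after a reception},\\ (k+1,0)&\text{after a delivery},\\ (k+1,d)&\text{after a failure}.\end{cases}\tag{1}
$$

### B. Age of Information and the DTR Policy

The average AoI and the forwarding rate are

$$
\bar\Delta=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T(k_t+d_t),\qquad \eta=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T w_t .
$$

Write $a=\delta_1\ge1$ and $b=\delta_2\ge2$ for the integer thresholds. The DTR policy forwards exactly when $k\le a$ and $d\ge b$.

**Lemma 1.** *Under the DTR policy there is a unique stationary distribution $\pi$. For every initial state, $\bar\Delta$ and $\eta$ are the $\pi$-means of $k+d$ and $w$.*

*Proof.* See Appendix A.

### C. The Lagrangian Problem

A constraint on $\eta$ is relaxed by charging $\lambda\ge0$ for each forwarding action. For this problem it is convenient to use the coordinates $(k,h)$ with $h=k+d$. The cost per slot is $h+\lambda w$, and the optimality equation is

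$$
g+V(k,h)=h+\min\big\{pV(1,h+1)+\bar pV(k+1,h+1),\ \lambda+qV(k+1,k+1)+\bar qV(k+1,h+1)\big\}.\tag{2}
$$

The first entry corresponds to listening and the second to forwarding.

## III. Main Results

### A. Performance of the DTR Policy

Put $r=\bar q^{\,a}$, $s=1-r$ and $\rho=\bar q^{\,b-1}$. For a geometric variable $J$ with parameter $q$, define

$$
W=\begin{cases}\max(J,b-1),&J\le a,\\ a,&J>a,\end{cases}\qquad \mu=\frac1p+\mathbb E[W],\qquad \sigma=\mathbb E\Big[\frac{W(W+1)}2\Big].\tag{3}
$$

Let $x=q/\mu$. Set $u_n=0$ for $n<0$, and

$$
u_n=\sum_{l=0}^{\lfloor n/(a+1)\rfloor}\binom{n-la}{l}(pr)^l\,\bar p^{\,n-l(a+1)},\qquad n\ge0 .
$$

**Theorem 1.** *For $p,q\in(0,1]$, $a\ge1$ and $b\ge2$, the stationary distribution of the DTR policy is*

$$
\pi_{k,0}=x\sum_{j=1}^{\min(k-1,a)}\bar q^{\,j-1}\bar p^{\,k-1-j},\qquad k\ge2,\tag{4}
$$

$$
\pi_{k,d}=\frac{px}{q}\big(1-\bar q^{\,\min(d-1,a)}\big)\bar p^{\,k-1},\qquad 2\le d<b,\tag{5}
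$$

$$
\pi_{k,d}=\bar q^{\,\min(k-1,a)}\,\bar p^{\,(k-1-a)^+}\,\pi_{1,d},\qquad d\ge b,\tag{6}
$$

*where, for $d\ge b$,*

$$
\pi_{1,d}=\frac{px}{q}\big(1-\bar q^{\,\min(b-1,a)}\big)u_{d-b}+px\sum_{j=b}^{a}\bar q^{\,j-1}u_{d-1-j}.\tag{7}
$$

**Remark 1.** This is the exact form of [1, Th. 3]. For $p\ne q$, the sum in (4) equals $\bar p^{\,k-1-m}(\bar p^{\,m}-\bar q^{\,m})/(q-p)$ with $m=\min(k-1,a)$, as written there. The binomial sum in [1] is $u_{d-b}$. The last sum in (7) is empty when $a\le b-1$, and omitting it otherwise gives the approximation of [1]. The column $d=b$ is listed in [1] under both (5) and (6). The two agree at $k=1$, and (6) is the one that applies for $k\ge2$.

**Theorem 2 (main theorem).** *For $p,q\in(0,1]$, $a\ge1$ and $b\ge2$, the DTR policy has*

$$
\boxed{\ \bar\Delta=\frac1q+\frac1{ps}+\frac\sigma\mu,\qquad \eta=\frac{s}{q\mu}.\ }\tag{8}
$$

*If $a\le b-1$, then*

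$$
p\mu=1-p+pb-p(b-a-1)r,\qquad \frac\sigma\mu=\frac{a+b}2-\frac{b+(1-p)a+pab}{2p\mu}.\tag{9}
$$

*If $a\ge b-1$, then*

$$
\mu=\frac1p+b-1+\frac{\rho-r}{q},\qquad \sigma=\frac{b(b-1)}2+\frac{(b-1)\rho-ar}{q}+\frac{\rho-r}{q^2}.\tag{10}
$$

**Remark 2.** Equations (8) and (9) are the exact AoI formula of [1, Th. 4]. The two values of $\mu$ give both cases of [1, Th. 5] and both cases of the constant $x$ in [1, Th. 3].

For $a\ge b-1$, [1, Th. 4] states that $\bar\Delta\approx\tilde\Delta$, where

$$
\tilde\Delta=\frac1p+\frac1q+b-\frac{A}{pq\mu}+\frac{(1-\rho)B}{ps\cdot pq\mu},\tag{11}
$$

$$
A=(pa-qb)r+qb\Big[\frac{p(b-1)}2+1\Big]+1,\qquad B=p(pa-qa-q)r+p-q-pqa+\frac{q(pa+1)}s .
$$

Equations (8) and (10) replace this approximation by an identity. The next theorem gives the sign "$\approx$" a precise meaning. Let $\tilde\pi$ be given by (4)–(7) with the last sum in (7) omitted.

**Theorem 3.** *In the setting of Theorem 2, let $a\ge b-1$ and $\varepsilon=(\rho-r)/s$. Then $\varepsilon\le(1-q)^{b-1}$, and*

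$$
\sum_{k,d}|\pi_{k,d}-\tilde\pi_{k,d}|\le\varepsilon,\qquad (1-\varepsilon)\bar\Delta\le\tilde\Delta\le\bar\Delta .
$$

In particular, both approximations are exact when $a=b-1$ or $q=1$.

### B. Structure of the Lagrangian Policies

**Theorem 4.** *Let $p,q\in(0,1]$ and $\lambda\ge0$. Equation (2) has a solution obtained as a vanishing-discount limit. For any such solution, let $\theta$ be a deterministic stationary policy that attains the minimum in (2), with ties broken arbitrarily. Then $\theta$ is average-cost optimal and, in the coordinates $(k,d)$,*

- *$\theta(k,d)=1$ implies $\theta(k,d')=1$ for all $d'>d$;*
- *$\theta(k,d)=0$ implies $\theta(k',d)=0$ for all $k'>k$.*

This is the switching structure of [1, Th. 2]. We define the policies through (2) because the average cost alone says nothing about states that a policy never visits.

## IV. Proof of Theorems 1 and 2: Performance of the DTR Policy

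### A. Rounds

A *round* begins in every slot whose state is $(1,d)$ with $d\ge b$, and lasts until the next round begins. Consider a round that starts in state $(1,Y)$, and number its slots $1,\dots,X$. Let $J$ be the number of attempts that its packet would need if the relay never gave up. Then $J$ is geometric with parameter $q$. Define $W$ by (3).

**Lemma 2.** *The destination age in slot $i$ of the round is $i+Y$ if no delivery has occurred in an earlier slot of the round, and $i$ otherwise. The length of the round and the initial gain $Y'$ of the next round are*

$$
X=W+G,\qquad Y'=X+Y\,\mathbf 1\{J>a\},\tag{12}
$$

*where $G$ is geometric with parameter $p$, and $Y,J,G$ are independent.*

*Proof.* The statement about ages follows from (1). A reception at destination age $h$ leads to the state $(1,h)$. It therefore ends the round if $h\ge b$, and leaves the relay listening if $h<b$.

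If $J>a$, the relay forwards for $a$ slots and then listens. The age exceeds $Y\ge b$, so the first reception ends the round. If $J\le a$, the relay listens from slot $J+1$ on, and the age in slot $i$ is $i$. The round then ends at the first reception after slot $\max(J,b-1)$.

In both cases the round ends at the first reception after slot $W$, which takes an independent geometric time. Finally, $Y'$ is the destination age in slot $X$. ∎

Unrolling (12) back to the last round with a delivery suggests taking

$$
Y=M+U,\qquad U=G_0+\sum_{i=1}^{L}(a+G_i).\tag{13}
$$

Here $M$ has the law of $W$ given $J\le a$, $\Pr\{L=l\}=sr^l$ for $l\ge0$, the $G_i$ are copies of $G$, and all these variables are independent.

**Lemma 3.** *If $Y$ has the law (13), then $\mathbb E[Y]=\mu/s$, and $\mu\pi_{k,d}$ is the expected number of visits to $(k,d)$ in the round.*

*Proof.* By (12), $Y'$ is distributed as $M+G$ with probability $s$, and as $Y+a+G$ with probability $r$. These are the cases $L=0$ and $L\ge1$ of (13), so $Y'$ has the law of $Y$. Taking means in (12) gives $\mathbb E[Y]=\mu+r\,\mathbb E[Y]$.

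The states in slots $1$ and $X+1$ thus have the same law. Hence the expected visit counts over slots $1,\dots,X$ equal those over slots $2,\dots,X+1$. This says that the counts form an invariant measure. Its total mass is $\mathbb E[X]=\mu$. ∎

### B. Proof of Theorem 1

A round visits each state at most once, so by Lemma 3 we only need the probability of a visit. Recall that $1/\mu=x/q$.

- The state $(k,0)$ is visited when $J=j$ for some $j\le\min(k-1,a)$ and slots $j+1,\dots,k-1$ bring no reception. This gives (4).
- For $2\le d<b$, the state $(k,d)$ is visited when $J\le\min(d-1,a)$, slot $d$ brings a reception, and the next $k-1$ slots do not. This gives (5).
- For $d\ge b$, the state $(k,d)$ is visited when $Y=d$ and the first $k-1$ transmissions fail. This gives (6), with $\pi_{1,d}=\Pr\{Y=d\}/\mu$.

Given $L=l$, the event $U=n+1$ says that $l+1$ geometric variables sum to $n+1-la$. This has probability $\binom{n-la}{l}p^{l+1}\bar p^{\,n-l(a+1)}$, so $\Pr\{U=n+1\}=ps\,u_n$. Also,

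$$
s\Pr\{M=b-1\}=1-\bar q^{\,\min(b-1,a)},\qquad s\Pr\{M=j\}=q\bar q^{\,j-1}\quad(b\le j\le a).
$$

Summing over the values of $M$ gives (7). ∎

### C. Proof of Theorem 2

By Lemmas 1 and 3, each long-run average is the expected total over a round divided by $\mu$. A round contains $\min(J,a)$ forwarding actions, with mean $s/q$. This gives $\eta$.

By Lemma 2, the ages in a round sum to $X(X+1)/2+YH$, where

$$
H=\min(J,a)+G\,\mathbf 1\{J>a\}
$$

counts the slots in which the age includes $Y$. The variable $H$ is independent of $Y$ and has mean $\bar H=s/q+r/p$. Since $\mathbb E[G(G+1)/2]=1/p^2$,

$$
\mathbb E\Big[\frac{X(X+1)}2\Big]=\sigma+\frac{\mathbb E[W]}p+\frac1{p^2}=\sigma+\frac\mu p .
$$

Using $\mathbb E[Y]=\mu/s$, we obtain

$$
\bar\Delta=\frac1p+\frac{\sigma+\bar H\,\mathbb E[Y]}{\mu}=\frac1p+\frac\sigma\mu+\frac1q+\frac r{ps},\tag{14}
$$

which is (8). It remains to evaluate $\mu$ and $\sigma$.

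If $a\le b-1$, then $W$ equals $b-1$ with probability $s$ and $a$ otherwise, which gives $\mu$. Moreover $(W-a)(W-b+1)=0$, that is, $W(W+1)=(a+b)W-a(b-1)$. Hence $2\sigma=(a+b)(\mu-1/p)-a(b-1)$, which gives (9).

If $a\ge b-1$, then $\Pr\{W\ge j\}$ equals $1$ for $j<b$, equals $\bar q^{\,j-1}$ for $b\le j\le a$, and vanishes for $j>a$. Hence

$$
\mathbb E[W]=b-1+\sum_{j=b}^a\bar q^{\,j-1},\qquad \sigma=\frac{b(b-1)}2+\sum_{j=b}^a j\bar q^{\,j-1}.
$$

Since $\sum_{j>n}j\bar q^{\,j-1}=\bar q^{\,n}(n/q+1/q^2)$, this is (10). ∎

## V. Proof of Theorem 3: Accuracy of the Earlier Approximations

We have $\Pr\{M\ge b\}=\varepsilon=(\rho-r)/(1-r)\le\rho$. Omitting the last sum in (7) discards the $H$ slots with gain $Y$ on the event $M\ge b$. The discarded mass is $\varepsilon\bar H/\mu$, which is at most $\varepsilon$ because $H\le X$.

Let $\nu=\mathbb E[U]=(1+par)/(ps)$. Splitting according to whether $M=b-1$ gives

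$$
\mathbb E[Y]=b+\frac{1-\rho}{s}(\nu-1)+R,\qquad R=\mathbb E\big[(Y-b)\mathbf 1\{M\ge b\}\big]\ge0 .\tag{15}
$$

We claim that (11) is (14) with $R$ omitted. Expanding, with $pq\mu=q+pq(b-1)+p(\rho-r)$ and $r+s=1$, we find

$$
\begin{aligned}
pq(\sigma+b\bar H)&=\tfrac12pqb(b-1)+p(b-1)\rho-par+\frac{p(\rho-r)}q+(ps+qr)b\\
&=\Big(\frac1q+b\Big)pq\mu-A+p(1-\rho),\\
pq\bar H(\nu-1)&=\frac{(ps+qr)(1+par-ps)}{ps}=\frac Bp-ps .
\end{aligned}
$$

Add $(1-\rho)/s$ times the second identity to the first and divide by $pq\mu$. The terms $p(1-\rho)$ cancel, and the right side becomes $\tilde\Delta-1/p$. By (14) and (15),

$$
0\le\bar\Delta-\tilde\Delta=\frac{\bar H}{\mu}R\le R .
$$

If $\varepsilon=0$, then $R=0$. Otherwise, given $M\ge b$, the variable $M-b+1$ has the law of $J$ given $J\le a-b+1$. Its mean is at most $\mathbb E[J\mid J\le a]=1/q-ar/s$. Therefore

$$
R\le\varepsilon\Big(\frac1q-\frac{ar}s+\nu\Big)=\varepsilon\Big(\frac1q+\frac1{ps}\Big)\le\varepsilon\bar\Delta .\qquad∎
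$$

## VI. Proof of Theorem 4: Switching Structure

We work on the set $\mathcal S$ of pairs $(k,h)$ with $1\le k\le h$, other than $(1,1)$ and $(1,2)$. It contains all states of $\mathcal V$ and is closed under the transitions.

**Lemma 4.** *Vanishing-discount limits $(g,V)$ exist. Each of them solves (2), and every stationary policy attaining the minimum is average-cost optimal. The function $V$ is nondecreasing in both arguments, and $N(h)=V(h,h)$ is concave with increments at least $1+1/q$.*

*Proof.* See Appendix B.

Let $Z(k,h)=N(h)-V(k,h)$, which measures the worth of the stored packet. We have $Z\ge0$, and $Z(k,h)\le N(h)-N(k)$ for $k\ge2$. By concavity, $Z$ is bounded on each diagonal $h-k=d$.

Since $V$ is monotone, listening attains the minimum when $k=h$. Thus

$$
g+N(h)=h+pV(1,h+1)+\bar pN(h+1).\tag{16}
$$

Subtracting (2) from (16), and writing $Z'=Z(k+1,h+1)$, gives

$$
Z(k,h)=\max\{\bar pZ',\ \bar qZ'+\gamma(k,h)\},\tag{17}
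$$

where $\gamma$ has two expressions, equal by (16):

$$
\gamma(k,h)=g+N(h)-h-\lambda-qN(k+1)-\bar qN(h+1),\tag{18}
$$

$$
\gamma(k,h)=q\,[N(h+1)-N(k+1)]-\lambda-pZ(1,h+1).\tag{19}
$$

*Step 1: $\gamma$ is strictly increasing in $h$.* By (18) and Lemma 4,

$$
\gamma(k,h+1)-\gamma(k,h)\ge q\,[N(h+1)-N(h)]-1\ge q .
$$

*Step 2: $\gamma$ is nonincreasing along diagonals.* On bounded functions on a diagonal, (17) is a contraction with factor $\max(\bar p,\bar q)<1$. So $Z$ is the limit of the iterates of (17) started from zero. By Step 1 each iterate is nondecreasing in $h$, and hence so is $Z$. Now (19) and concavity give $\gamma(k+1,h+1)\le\gamma(k,h)$.

*Step 3: the sign of $\gamma$ determines the action.* Fix $(k,h)$, and put $\gamma=\gamma(k,h)$ and $\zeta=\sup_{i\ge1}Z(k+i,h+i)$. By (17) and Step 2, $\zeta\le\max\{\bar p\zeta,\bar q\zeta+\gamma\}$, so $qZ'\le q\zeta\le\gamma^+$. The advantage of forwarding in (17) is $(\gamma-qZ')+pZ'$. It is positive if $\gamma>0$, and equals $\gamma$ if $\gamma\le0$.

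Thus $\theta$ forwards wherever $\gamma>0$, and only where $\gamma\ge0$. With Step 1, this proves the first implication.

For the second, suppose that $\theta$ forwards at $(k+1,h+1)$. Then $\gamma(1,h+1)\ge\gamma(k+1,h+1)\ge0$ by (18), so forwarding attains the maximum at $(1,h+1)$. Consequently

$$
Z(1,h+2)\ge\bar qZ(2,h+3)+\gamma(1,h+2)>\bar qZ(2,h+2)+\gamma(1,h+1)=Z(1,h+1).
$$

By (19), $\gamma(k,h)>\gamma(k+1,h+1)\ge0$, so $\theta$ forwards at $(k,h)$. Iterating gives the contrapositive of the second implication. ∎

**Remark 3.** The argument in [1] orders the states by gain and requires the tail probabilities of the next gain to be subadditive. For $u\ge1$, the probability that the next gain is at least $u$ under forwarding, minus that under listening, is $-p$ for $u-k\le d<u$ and $-q$ for $d\ge u$. That condition therefore fails when $p>q$. The proof above needs no relation between $p$ and $q$.

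## VII. Numerical Results

The table evaluates (8) and (11) at $p=0.6$ and $q=0.7$, a setting used in [1].

| $(\delta_1,\delta_2)$ | $\eta$ | Exact $\bar\Delta$ | Approximate $\tilde\Delta$ | Relative error | Bound $\varepsilon$ |
|---|---|---|---|---|---|
| $(2,2)$ | 0.438 | 3.799 | 3.571 | 0.060 | 0.231 |
| $(3,3)$ | 0.370 | 4.012 | 3.968 | 0.011 | 0.065 |
| $(2,3)$ | 0.355 | 4.078 | 4.078 | 0 | 0 |

As an independent check, take $b=2$. Then (8) gives $\frac1q+\frac1{pq}+\frac p{1+p}$ for $a=1$, and tends to $\frac1p+\frac2q-\frac1{p+q}$ as $a\to\infty$. These agree with [6, Eqs. (13), (19)] after adding the $1/2$ that comes from measuring age in continuous time.

## VIII. Conclusions

Under the DTR policy, the times at which the relay obtains a packet that it will try to forward form a renewal process. This yields the stationary distribution by counting visits, and the average AoI from two moments of a bounded variable. The formulas are exact in both threshold regimes, and they show that the approximate AoI of [1] is a lower bound with an explicit error guarantee. Separately, the switching structure of the policies given by the optimality equation follows from concavity of the value function on the states with zero gain.

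## Appendix A: Proof of Lemma 1

Start from any state. Until a round begins, the relay can forward only its initial packet, and only in the first $a$ slots. If no round has begun by slot $a+b$, the relay listens in that slot at destination age at least $b$, so a round begins next with probability $p$. The first slot of a round leads to $(2,0)$ with probability $q$.

Hence, from every state, $(2,0)$ is entered within $a+b+1$ transitions with probability at least $pq$. Its hitting and return times have geometric tails. The chain therefore has a unique stationary distribution, proportional to the expected visit counts between returns to $(2,0)$. The age grows by at most one per slot, so the age accumulated before the first visit, or between visits, has finite mean.

The renewal-reward theorem [8, Sec. 3.6] states that, for i.i.d. cycles with finite mean length and reward, the expected reward per unit time converges to the ratio of these means. Applying it to the returns to $(2,0)$ proves the lemma. ∎

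## Appendix B: Proof of Lemma 4

Let $V_\beta$ be the optimal cost with discount factor $\beta\in(0,1)$. We use the following standard theorem [9, Th. 7.2.3] for countable state spaces, finite action sets and nonnegative costs.

> Suppose that, for some state $v_0$, the quantity $(1-\beta)V_\beta(v_0)$ is bounded and $-C_0\le V_\beta(v)-V_\beta(v_0)\le C(v)$ for all $v$ and $\beta$, with $C_0$ and $C(v)$ finite. Then $(1-\beta)V_\beta(v_0)$ tends to the optimal average cost $g$ as $\beta\uparrow1$, and $V_\beta-V_\beta(v_0)$ has pointwise limits along subsequences. For any such limit $V$, every stationary policy minimizing the one-step cost plus the expected next value of $V$ is average-cost optimal.

These pairs $(g,V)$ are the vanishing-discount limits.

*Shape of $V_\beta$.* Describe a policy as a rule that maps past actions and transmission outcomes to the next action. Under a fixed rule, the law of the actions and outcomes does not depend on the initial state $(k,h)$. After $t$ slots, the destination holds its initial packet, the relay's initial packet, or a later packet. Its age is then $h+t$, $k+t$, or a number independent of $(k,h)$, respectively.

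The discounted cost of the rule is therefore affine in $(k,h)$, with nonnegative coefficients. A later packet cannot be delivered in the first slot, and is delivered in any further slot with conditional probability at most $q$. So the two coefficients sum to at least

$$
1+\sum_{t\ge1}\beta^t\bar q^{\,t-1}=1+\frac{\beta}{1-\beta\bar q}.
$$

Taking the infimum over rules shows that $V_\beta$ is nondecreasing, and that $V_\beta(h,h)$ is concave with increments at least this large.

*The hypotheses.* Take $v_0=(2,2)$ in the coordinates $(k,h)$. The argument of Appendix A applies on all of $\mathcal S$. It shows that a DTR policy has finite average cost, and reaches $v_0$ from each $v$ at a finite expected cost $C(v)$. This bounds $(1-\beta)V_\beta(v_0)$ and gives $V_\beta(v)-V_\beta(v_0)\le C(v)$.

For the lower bound, every state of $\mathcal S$ dominates $(2,2)$ or $(1,3)$ coordinatewise. Listening at $v_0$ gives

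$$
V_\beta(v_0)\le2+pV_\beta(1,3)+\bar p\,[V_\beta(v_0)+C(3,3)],
$$

so we may take $C_0=(2+C(3,3))/p$.

Each state has finitely many successors, so the discounted Bellman equation passes to the limit and gives (2). Monotonicity, concavity and the bound on the increments pass to the limit as well. ∎
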